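# Multi-Slot Online Ad Assignment with an Ad Exchange: Reserve Prices and Sharper Bounds for High Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher fills several ad slots per page view, either from contracts or through an ad exchange $\alpha$. Dvořák and Henzinger gave a deterministic online algorithm with revenue at least $R_\alpha+\sum_a c_aR_a$. Here $R_\alpha$ and $R_a$ are the revenues of the offline optimum from the exchange and from advertiser $a$, and $c_a=1-1/e-\Theta(1/n_a)$ for capacity $n_a$. Their algorithm must know what the exchange would pay, and they asked whether reserve prices can replace this knowledge on multi-slot pages.

We give two randomized algorithms. Their guarantees hold in expectation, on inputs fixed in advance, for any number of slots. If the exchange values are known and all capacities exceed an absolute constant, the first algorithm improves $c_a$ to $1-1/e-O(1/n_a^2)$. The second algorithm does not know the exchange values. It offers the impressions one after another, each once, with a reserve price. If the reserve price does not affect the price of a sale, it achieves the coefficient $c_a-\sqrt{\ln(n_a+1)/(2n_a)}$, which converges to the optimal $1-1/e$. Both randomization and sequential offers are necessary for this.

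## 1 Introduction

Publishers sell display ads through two channels. Contracts promise an advertiser a number of impressions, while an ad exchange auctions single impressions as they appear. A page usually has several slots, and the same advertiser should not appear in two of them. The decisions for the slots of a page therefore depend on each other. They must be made without knowing future pages, and often without knowing the bids at the exchange.

We use the model of Dvořák and Henzinger [10]. There is a finite set $A$ of advertisers with integer capacities $n_a\ge1$, and an exchange $\alpha$. Finitely many sets of impressions, called *pages*, arrive one by one. Each impression $i$ has a weight $w_{i,a}\ge0$ for every $a\in A\cup\{\alpha\}$, and it must be assigned before the next page arrives. An assignment $\mathcal A$ is *valid* if no $a\in A$ gets two impressions of one page. Advertiser $a$ pays the weights of its $n_a$ heaviest impressions (free disposal), and the exchange pays for all of its impressions. We write $R_a(\mathcal A)$ for the revenue from $a$, $R(\mathcal A)$ for the total, and $OPT$ for an optimal valid assignment. The input does not depend on the random choices of the algorithm.

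The main theorem of [10] gives a deterministic algorithm with

$$R(\mathcal A)\ge R_\alpha(OPT)+\sum_{a\in A}c_aR_a(OPT),\qquad c_a=1-\Big(1+\frac1{n_a}\Big)^{-n_a}=1-\frac1e-\Theta\Big(\frac1{n_a}\Big).$$

These coefficients are optimal for deterministic algorithms, and no randomized algorithm exceeds $1-1/e$ even for high capacities (see [10, 19]). The theorem assumes that the values $w_{i,\alpha}$ are known. In [10] this assumption is removed for pages with one slot, and the multi-slot case is left open.

We improve the theorem in two directions, keeping the coefficient 1 for the exchange.

1. If the $w_{i,\alpha}$ are known and all capacities are at least an absolute constant $n_0$, we replace $c_a$ by $1-1/e-O(1/n_a^2)$ in expectation (Theorem 2). The hidden constant does not depend on the number of slots, pages or advertisers.
2. If the $w_{i,\alpha}$ are unknown, we compute reserve prices for multi-slot pages (Theorem 3). The impressions of a page are offered sequentially, each once. Under the assumption on the auction made in [10], the coefficient in expectation is $\max\{1/2,\ c_a-\sqrt{\ln(n_a+1)/(2n_a)}\}$. In this setting deterministic algorithms cannot exceed $1/2$, and simultaneous offers cannot achieve any positive constant (Proposition 1).

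The constant $n_0$ is large and we do not optimize it. The second result answers the open question with the optimal limit $1-1/e$, but for each finite $n_a\ge2$ its coefficient is smaller than $c_a$.

**Techniques.** As in [7], we split revenue into weight levels. For the first result we round a fractional assignment. With many slots, one cannot keep the rounding error small on every level. We therefore balance only the *number* of impressions of each advertiser, ignoring weights. A level then has a large error only if many lighter impressions are interleaved with its heavy ones, and we let these lighter impressions pay for the error.

The fractional algorithm uses exponential averaging in the spirit of [8], and rounding by repeated halving is classical [18]. Online balancing by random walks comes from [4], and the use of stationary walks from [17]. Coupling three stationary walks so that their steps sum to $\pm1$ is an idea we recall from Aden-Ali [2], who used Gaussian walks.

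For the second result each page is processed greedily in the order of randomized bids, as in Ranking [16, 3, 9] and in Perturbed Greedy for oblivious matching [21]. Hidden exchange values and unknown future pages could each cost a factor $1-1/e$. Our bidding rule pays this factor only once, by measuring an advertiser's load through the random ranks at which it won its impressions.

**Further Related Work.** Free disposal was introduced by Feldman et al. [13] and extended to whole pages by Devanur et al. [7]. For unit capacities, randomization beats $1/2$ [11, 5, 15], and the best known ratio is $0.6$, due to Farhadi and Hajiaghayi [12]. We do not improve that ratio. With one slot per page these results extend to all capacities by copying advertisers. With several slots this reduction fails, because two copies may appear on one page.

Hathcock et al. [14] obtain $1-1/e$ under matroid constraints for fractional assignments, for small bids, and for unweighted rank valuations. None of these cases covers integral weighted assignments with one impression per advertiser and page. The work in [1] treats an exchange whose bids follow a known distribution. A guarantee of half the value minus the full cost is known for online submodular selection [20], also with posted prices [6]. Our coefficient $1/2$ is of this kind, and we include it only to cover small capacities.

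**Structure of the paper.** Section 2 presents the rounding algorithm. Section 3 combines it with a fractional algorithm to obtain the first result. Section 4 treats reserve prices and is independent of Sections 2 and 3.

Throughout, $O_a$ is the set of impressions that $OPT$ assigns to $a$. We may assume $|O_a|\le n_a$, since unpaid impressions can be moved to the exchange. Impression $i$ is *heavy* for $a$ at level $\theta\ge0$ if $w_{i,a}>\theta$, and *light* otherwise. If $N_a(\theta)$ counts the heavy impressions assigned to $a\in A$, then

$$R_a(\mathcal A)=\int_0^\infty\min\{N_a(\theta),n_a\}\,d\theta. \tag{1}$$

## 2 An Online Rounding Algorithm for Pages

Let $K=2^L$. In this section each page arrives with $K$ valid assignments, fixed in advance, and we must output one valid assignment for it. An *edge* is a pair $(i,a)$ with $a\in A\cup\{\alpha\}$. Its *mass* $x_{i,a}$ is the fraction of the $K$ assignments that use it. For a set $J$ of edges, let $x(J)$ be its total mass, and let $\mathrm{err}(J)$ be the number of output edges in $J$ minus $x(J)$.

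In view of (1), one would like a small error for the heavy edges of each advertiser and level. This is impossible.

*Example 1.* Index the advertisers by $u\in\{\pm1\}^T$. Page $t\in\{1,\dots,T\}$ has $2^T$ impressions and two assignments $M_t^{+1},M_t^{-1}$ that form one alternating cycle through all advertisers. Advertiser $u$ has weight 2 for its impression in $M_t^{u_t}$ and weight 1 for the other one. A rounding that preserves the masses in expectation must choose one of the two assignments on each page. Whatever it chooses, the number of weight-2 impressions of a uniformly random advertiser is binomial with variance $T/4$. ◊

We can, however, keep the error of *all* edges of an advertiser bounded. The tool is Algorithm 1, which chooses signs online for vectors $v\in\mathbb Z^A$ with $\|v\|_1\le2$. Let $\pi$ be the distribution on $\mathbb Z^A$ with $\pi(z)\propto e^{-\|z\|_1/8}$. For the current vector $v$ define

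$$p_\pm(z)=\frac13\min\Big\{1,\frac{\pi(z\pm v)}{\pi(z)}\Big\}\in\Big[\frac14,\frac13\Big],\qquad p_0(z)=1-p_+(z)-p_-(z).$$

> **Algorithm 1**
>
> 1. Draw $z^1,z^2,z^3$ from $\pi$.
> 2. When a vector $v$ arrives:
>    - (a) Let $h=1-\frac12\sum_{k=1}^3p_0(z^k)$.
>    - (b) Draw $(\xi^1,\xi^2,\xi^3)$. Each of the six non-constant vectors in $\{\pm1\}^3$ has probability $h/6$. The $k$-th unit vector with sign $\pm$ has probability $p_\pm(z^k)-h/2$.
>    - (c) Add $\xi^kv$ to $z^k$ for each $k$, and output $s=\xi^1+\xi^2+\xi^3\in\{\pm1\}$.

Since $1/4\le h\le1/2$, the probabilities in (b) are nonnegative. Their sum is $3-\sum_kp_0(z^k)-2h=1$.

We use the signs to merge two valid assignments $M,M'$ of a page. View each impression with $M(i)\ne M'(i)$ as a link between $M(i)$ and $M'(i)$, where every use of $\alpha$ is a separate vertex. The components of this graph are paths and cycles. Following either $M$ or $M'$ on each component gives a valid assignment.

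For a component and $a\in A$, let $v_a$ be the number of its impressions that $M$ gives to $a$, minus the number that $M'$ gives to $a$. Only the ends of a path contribute, so $\|v\|_1\le2$.

> **Algorithm 2**
>
> 1. Start independent copies of Algorithm 1, one for each $r\in\{1,\dots,L\}$.
> 2. When a page arrives, do the following for $r=L,\dots,1$, and output the one remaining assignment.
>    - (a) Group the current $2^r$ assignments into pairs $(M,M')$.
>    - (b) For each component of each pair, pass its vector to copy $r$. Follow $M$ if the sign is $+1$, and $M'$ otherwise.

**Theorem 1.** *Algorithm 2 outputs each edge $(i,a)$ with probability $x_{i,a}$. Moreover, let $a\in A$ and $|\mu|\le1/100$.*

*(a) Every set $J$ of edges at $a$ satisfies $\mathbb E\,e^{\mu\,\mathrm{err}(J)}\le e^{72\mu^2x(J)}$.*

*(b) If $J$ consists of all edges at $a$ on some consecutive pages, then $\mathbb E\,e^{\mu\,\mathrm{err}(J)}\le e^{1536\mu^2}$.*

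### 2.1 Proof of Theorem 1

We first analyze the signs and then add up the rounds.

**Lemma 1.** *For a fixed finite sequence $v_1,v_2,\dots$, the signs $s_t$ of Algorithm 1 have mean zero and satisfy the following.*

*(a) If all $|y_t|\le1/3$, then $\mathbb E\exp(\sum_ty_ts_t)\le\exp(18\sum_ty_t^2)$.*

*(b) For $a\in A$, an interval $T$ of steps and $|\mu|\le1/100$, we have $\mathbb E\exp(\mu\sum_{t\in T}s_tv_{t,a})\le\exp(4608\mu^2)$.*

*Proof.* Given the whole past, $\xi^k=\pm1$ with probability $p_\pm(z^k)$. So each walk on its own is a Markov chain. As $\pi(z)p_+(z)=\pi(z+v)p_-(z+v)$, every step is reversible, the law of $z^k$ stays $\pi$, and $\mathbb E\xi^k=0$.

(a) Consider one step of one walk. On $L^2(\pi)$ define $(B_\pm f)(z)=p_\pm(z)f(z\pm v)$. Reversibility gives $B_+^*=B_-$ and, with $p_\pm\le1/3$, also $\|B_\pm\|\le1/3$.

The transition operator is $I-H$, where $H=p_++p_--B_+-B_-$. The operator $H$ is positive semidefinite with norm at most $4/3$. Hence $\|Hf\|^2\le\frac43\langle f,Hf\rangle$.

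Weighting the step by $e^{y\xi}$ gives the operator

$$P_y=I-H+Q,\qquad Q=(e^y-1)B_++(e^{-y}-1)B_-.$$

For $|y|\le1$ and $\|f\|=1$ we have $\|Qf\|\le|y|$ and $2\langle f,Qf\rangle=4(\cosh y-1)\langle f,B_+f\rangle\le y^2$. Therefore

$$\begin{aligned}\|P_yf\|^2&=1-2\langle f,Hf\rangle+2\langle f,Qf\rangle+\|Qf-Hf\|^2\\&\le1-2\langle f,Hf\rangle+y^2+3\|Qf\|^2+\tfrac32\|Hf\|^2\le1+4y^2.\end{aligned}$$

Using the operator of step $t$ as the $t$-th factor, we get for all $|y_t|\le1$

$$\mathbb E\exp\Big(\sum_ty_t\xi_t^k\Big)=\langle\mathbf 1,P_{y_1}P_{y_2}\cdots\mathbf 1\rangle\le\exp\Big(2\sum_ty_t^2\Big).$$

Hölder's inequality over the three walks gives (a).

(b) For each walk, $\sum_{t\in T}\xi^k_tv_{t,a}$ is the change of $z_a^k$ during $T$. So the sum in (b) consists of six terms, each distributed as $z_a$ under $\pi$. Summing two geometric series gives, for $|y|\le0.06$,

$$\mathbb E\,e^{yz_a}=\frac{\cosh(1/8)-1}{\cosh(1/8)-\cosh y}\le\frac1{1-64y^2}\le e^{128y^2}.$$

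Hölder's inequality with $y=6\mu$ gives (b). ∎

Let $x^r$ be the masses when $2^r$ assignments remain on each page. Thus $x^L=x$, and $x^0$ is the output. Condition on the randomness of copies $L,\dots,r+1$. This fixes the entire input of copy $r$, and

$$x^{r-1}=x^r+2^{-r}\sum_ts_t\chi_t,$$

where $\chi_t$ is $+1$ on the $M$-edges and $-1$ on the $M'$-edges of the $t$-th component. Since $\mathbb Es_t=0$, every mass is preserved in expectation.

For a set $J$ of edges at $a$ we have $\chi_t(J)\in\{0,\pm1\}$, and at most $2^rx^r(J)$ of these values are nonzero. Put $\mu_0=\mu$ and $\mu_r=\mu_{r-1}+18\cdot2^{-r}\mu_{r-1}^2$. By induction, $|\mu_r|\le2|\mu|$ and $\mu\le\mu_r\le\mu+72\mu^2$. Lemma 1(a) gives

$$\mathbb E\exp\big(\mu_{r-1}x^{r-1}(J)\big)\le\mathbb E\exp\big(\mu_rx^r(J)\big).$$

Chaining these inequalities proves part (a).

In part (b), $\chi_t(J)$ equals $v_{t,a}$ on an interval of steps and vanishes elsewhere. By Lemma 1(b), round $r$ contributes a factor of at most $\exp(4608\cdot4^{-r}\mu^2)$, conditionally on the earlier rounds. As $\sum_r4^{-r}\le1/3$, Theorem 1 follows. ∎

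## 3 A Randomized Multi-Slot Algorithm for High Capacities

Here the $w_{i,\alpha}$ are known, and all capacities are at least a sufficiently large absolute constant $n_0$. Let $K$ be the smallest power of two with $K\ge\max_an_a$. We assign each page $K$ times, each time with mass $1/K$, and round the result with Algorithm 2.

Fix an advertiser and write $n=n_a$. At each level we store the mass $X$ of its heavy edges, and a number $V$ that controls the rounding error of this mass. Let

$$C=1000,\qquad V_0=9C^2,\qquad \bar n=n+1/n.$$

Let $Z$ have density $e^{-|z|}/2$, and let $W$ be an independent exponential variable with mean 1. With $\sigma=\sqrt V$ define

$$\begin{aligned}f(X,V)&=\mathbb E\min\{X+\sigma Z,n\}=\min\{X,n\}-\tfrac\sigma2e^{-|X-n|/\sigma},\\ \psi(X,V)&=\Pr[X+\sigma Z+\bar nW<n].\end{aligned}$$

Finally, put $\Gamma_a=\psi(0,V_0)$ and $\rho_a=1/(1+n^{-2})$.

> **Algorithm 3**
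>
> 1. For all $a\in A$ and $\theta\ge0$ set $X_a(\theta)=0$, $V_a(\theta)=V_0$ and $\varphi_a(\theta)=0$. Throughout, $\beta_a=\int_0^\infty\varphi_a(\theta)\,d\theta$.
> 2. When a page arrives, repeat (a)–(c) $K$ times and pass the $K$ assignments to Algorithm 2.
>    - (a) Compute a valid assignment of maximum total score. Edge $(i,\alpha)$ has score $w_{i,\alpha}$, and edge $(i,a)$ with $a\in A$ has score $\rho_a(\Gamma_aw_{i,a}-\beta_a)$.
>    - (b) For each chosen edge $(i,a)$ with $a\in A$ and each level $\theta$: if $i$ is heavy, add $1/K$ to $X_a(\theta)$; if $i$ is light and $X_a(\theta)\ge3C$, add $C/K$ to $V_a(\theta)$.
>    - (c) Replace each $\varphi_a(\theta)$ by $\max\{\varphi_a(\theta),\ \Gamma_a-\psi(X_a(\theta),V_a(\theta))\}$.

All stored functions are step functions of $\theta$. They do not depend on the outcome of the rounding, so Theorem 1 applies.

**Theorem 2.** *There are absolute constants $n_0$ and $C_0$ such that, if $n_a\ge n_0$ for all $a\in A$, the assignment $\mathcal A$ of Algorithm 3 satisfies*

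$$\mathbb E\,R(\mathcal A)\ge R_\alpha(OPT)+\sum_{a\in A}\Big(1-\frac1e-\frac{C_0}{n_a^2}\Big)R_a(OPT).$$

Since $c_a=1-1/e-1/(2en_a)+O(n_a^{-2})$, we can choose $n_0$ so that every coefficient in the sum is strictly larger than $c_a$.

### 3.1 Proof of Theorem 2

We fix an advertiser and a level and drop them from the notation. We first collect some facts about $f$ and $\psi$.

Let $U(X,V)=\mathbb Ef(X+\bar nW,V)$. It is concave in $X$ with derivative $\psi$, and integration by parts gives

$$U=f+\bar n\psi. \tag{2}$$

With $d=|X-n|$ we have $|\partial_Vf|=(1+d/\sigma)e^{-d/\sigma}/(4\sigma)$. The integral of this expression over $X\in\mathbb R$ is 1, and the density of $\bar nW$ is at most $1/n$. Hence

$$|\partial_Vf|\le\min\Big\{\frac1{4\sigma},\frac1{4d}\Big\},\qquad|\partial_VU|\le\frac1n. \tag{3}$$

Next, $\psi=\mathbb E\,q((n-X-\sigma Z)/\bar n)$ for $q(t)=\max\{0,1-e^{-t}\}$. As $q(t)\ge1-e^{-t}$,

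$$\Gamma\ge1-\frac{e^{-n/\bar n}}{1-V_0/\bar n^2}=1-\frac1e-O(n^{-2}). \tag{4}$$

We also have $\frac12(q(t+s)+q(t-s))\le\max\{\frac12,q(t)\}$. This follows from concavity if both arguments are nonnegative, and otherwise one term vanishes. By the symmetry of $Z$ we get $\psi\le\max\{\frac12,\ 1-\frac1e-\frac X{en}\}$. Since $\varphi\ge\Gamma-\psi$, inequality (4) gives for $n\ge n_0$

$$\varphi\ge\min\Big\{\frac1{10},\frac X{3n}\Big\}\qquad\text{whenever }X\ge1. \tag{5}$$

We now split scores into levels. Whenever step 2(a) chooses an edge at $a$, we add $(\Gamma-\varphi)/K$ to an account $P$ if the impression is heavy, and $-\varphi/K$ if it is light. Initially $P=0$. The total score of the edges chosen at $a$, divided by $K$, is then $\rho_a\int P_a(\theta)\,d\theta$.

**Lemma 2.** *After every repetition, $P+n\varphi\le f(X,V)-f(0,V_0)$.*

*Proof.* Both sides start at zero. Let $\Delta$ denote the change caused by one chosen edge, and let $\varphi,\psi$ be the values before it. As $\varphi\ge\Gamma-\psi$, we have $\Delta\varphi\le\max\{0,-\Delta\psi\}$.

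1. *The impression is heavy.* Then $\Delta\psi\le0$, and concavity gives $\Delta U\ge(\psi+\Delta\psi)/K$. By (2) and $\bar n-1/K\ge n$,
$$\Delta f=\Delta U-\bar n\Delta\psi\ge\psi/K-n\Delta\psi\ge\Delta P+n\Delta\varphi.$$

2. *The impression is light and $X<3C$.* Only $P$ can change, and it does not increase.

3. *The impression is light and $X\ge3C$.* By (2), $n\Delta\varphi-\Delta f\le\max\{-\Delta f,-\Delta U\}$. Since $\Delta V=C/K$ and $\Delta P=-\varphi/K$, it suffices that both derivatives in (3) are at most $\varphi/C$ during the update. If $X\le n/2$, they are at most $1/n$, and (5) gives $\varphi\ge C/n$. If $X>n/2$, they are at most $1/(12C)$, because $\sigma\ge3C$ and $n\ge n_0$, and (5) gives $\varphi\ge1/10$. ∎

**Lemma 3.** *Let $X,V$ be the final values, let $N$ be the number of heavy impressions that $a$ receives, and let $F=\mathbb E\min\{N,n\}$. Then $f(X,V)-f(0,V_0)\le(1+n^{-2})F$.*

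*Proof.* By Theorem 1, $\mathbb EN=X$.

*Suppose $X<3C$.* Then $V=V_0$, and the left side is at most $X$. We use $(N-n)^+\le100e^{-n/100}(e^{N/100}-1)$ and Theorem 1(a) to get

$$X-F\le100e^{-n/100}\big(e^{0.0172X}-1\big)=O(e^{-n/100})\,X.$$

This proves the claim for $n\ge n_0$.

*Suppose $X\ge3C$.* Consider the page on which $X$ reached $3C$. Let $J_1$ contain the heavy edges at $a$ up to and including this page. Let $J_2$ contain all edges at $a$ on later pages, and let $J_3\subseteq J_2$ contain the light ones. Then

$$N-X=\mathrm{err}(J_1)+\mathrm{err}(J_2)-\mathrm{err}(J_3),$$

where $x(J_1)\le3C+1$ and $V\ge9C^2+Cx(J_3)$. Hölder's inequality and Theorem 1 with $|\mu|=3/\sigma\le1/100$ give

$$\mathbb E\,e^{\pm(N-X)/\sigma}\le\exp\frac{3\,(72x(J_1)+1536+72x(J_3))}V\le e^{216/C}<\frac e2.$$

We apply $t^+\le\sigma e^{t/\sigma-1}$ to $t=N-n$ if $X\le n$, and to $t=n-N$ otherwise. In both cases we obtain $F\ge f(X,V)$.

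Finally, Theorem 1(a) gives $\Pr[N=0]\le\mathbb Ee^{-N/100}\le e^{-0.0028X}$, so $F\ge1/2$. Hence $-f(0,V_0)=\frac{3C}2e^{-n/(3C)}\le F/n^2$ for $n\ge n_0$. ∎

In every execution of step 2(a), the assignment that $OPT$ uses on the page is a candidate. The $\beta_a$ are nonnegative and never decrease, and $|O_a|\le n_a$. Summing the scores and dividing by $K$, we get for the final values

$$\mathbb ER_\alpha(\mathcal A)+\sum_a\rho_a\int P_a(\theta)\,d\theta\ \ge\ R_\alpha(OPT)+\sum_a\rho_a\big(\Gamma_aR_a(OPT)-n_a\beta_a\big).$$

Lemmas 2 and 3 and equation (1) give

$$\rho_a\Big(\int P_a(\theta)\,d\theta+n_a\beta_a\Big)\le\mathbb ER_a(\mathcal A).$$

Hence $\mathbb ER(\mathcal A)\ge R_\alpha(OPT)+\sum_a\rho_a\Gamma_aR_a(OPT)$, and Theorem 2 follows from (4). ∎

## 4 Reserve Prices for Multi-Slot Pages

From now on the capacities are arbitrary, and a page reveals only the weights $w_{i,a}$ with $a\in A$. The publisher may offer each impression to the exchange once, with a reserve price $r$. The impression is sold if and only if $w_{i,\alpha}\ge r$, and it then earns $w_{i,\alpha}$. This is property $P$ of [10], which holds for first-price auctions with fixed bids. An unsold impression may still go to an advertiser. The benchmark $OPT$ knows all weights.

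We let the publisher choose the order of the offers within a page and see whether an impression was sold before making the next offer. The following proposition shows that this freedom and randomization are both needed.

**Proposition 1.** *Suppose an algorithm guarantees $\mathbb ER(\mathcal A)\ge R_\alpha(OPT)+cR_a(OPT)$, with $0<c\le1$, for a single advertiser $a$ of some capacity.*

*(a) If the algorithm is deterministic, then $c\le1/2$, even for one page with two slots.*

*(b) If it fixes all reserve prices of a page before seeing any outcome, and pages may have $d$ slots, then $c\le2/\sqrt d$.*

*Proof.* We use one page with all $w_{i,a}=1$. Withholding an impression counts as reserve price $\infty$.

(a) The impression offered first gets exchange value $1/2$. If it is sold, the other one gets value 2. The algorithm then earns at most $5/2$, while it must earn $2+c$. If it is not sold, the other one gets value 0. The algorithm then earns at most 1, while it must earn $1/2+c$.

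(b) Let $q_i$ be the probability that the reserve price of $i$ exceeds $c/2$. If $i$ has exchange value $c/2$ and all others have value 2, the guarantee requires $c/2+q_i\ge c$. So $q_i\ge c/2$ for all $i$. If all values are $c/2$, the expected revenue is therefore at most $1+dc/2-dc^2/4$. It must be at least $(d-1)c/2+c$, so $dc^2/4\le1$. ∎

In our algorithm each advertiser places a *bid* on each impression, and the bids serve as reserve prices. Bids are internal quantities and are not charged. Let

$$\gamma_a=\max\Big\{\frac12,\ c_a-\sqrt{\frac{\ln(n_a+1)}{2n_a}}\Big\},$$

and again write $n=n_a$. If $\gamma_a=1/2$, advertiser $a$ uses the *simple rule*

$$b_{i,a}=\frac12\int_0^{w_{i,a}}\mathbf 1[N_a(\theta)<n]\,d\theta,$$

with the counts at the start of the page.

Otherwise $a$ uses the *rank rule*. For each page it draws a new independent *rank* $s$ uniformly from $\{0,\dots,n-1\}$. An impression won on this page keeps this rank. The *load* of $a$ at level $\theta$ is

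$$\ell_a(\theta)=\max\big\{l\in\{0,\dots,n\}:\ a\text{ has won at least }l\text{ heavy impressions of rank}<l\big\}.$$

Let $g_l=(1+1/n)^{l-n}$ for $0\le l\le n$. With the loads at the start of the page, the bid is $b_{i,a}=b_a(w_{i,a},s)$, where

$$b_a(w,s)=\int_0^w\big(1-g_{\max\{s,\ell_a(\theta)\}}\big)\,d\theta.$$

Under both rules, bids are nonnegative and nondecreasing in the weight.

> **Algorithm 4**
>
> When a page arrives:
>
> 1. Draw the ranks and compute all bids $b_{i,a}$.
> 2. Scan the pairs $(i,a)$ by decreasing bid. Break ties by decreasing weight and then by a fixed order. If $i$ has not been offered and $a$ has no impression of this page:
>    - (a) Offer $i$ with reserve price $b_{i,a}$.
>    - (b) If $i$ is not sold, assign it to $a$.
> 3. Offer all remaining impressions with reserve price 0.

**Theorem 3.** *Under property $P$, for all capacities and any number of slots, the assignment $\mathcal A$ of Algorithm 4 satisfies*

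$$\mathbb E\,R(\mathcal A)\ge R_\alpha(OPT)+\sum_{a\in A}\gamma_aR_a(OPT).$$

For example, $\gamma_a>0.61$ for $n_a=10^4$, and $\gamma_a>0.629$ for $n_a=10^6$.

### 4.1 Proof of Theorem 3

Define the *price* $p_i$ of an impression as $w_{i,\alpha}$ if it is sold, and as $b_{i,a}$ if it goes to $a\in A$. In both cases $p_i\ge w_{i,\alpha}$. Let $\Pi_a$ be $R_a(\mathcal A)$ minus the prices of all impressions assigned to $a$. Then $R(\mathcal A)=\sum_ip_i+\sum_{a\in A}\Pi_a$. The prices of the impressions in $O_\alpha$ cover $R_\alpha(OPT)$. It therefore suffices to show, for every $a\in A$,

$$\mathbb E\Big[\Pi_a+\sum_{i\in O_a}p_i\Big]\ge\gamma_aR_a(OPT). \tag{6}$$

We begin with the usual monotonicity property of Ranking.

**Lemma 4.** *Fix a page and the bids of all advertisers other than $a$. Let $p_i^0$ be the prices when $a$ is left out of this page. For any bids of $a$ that are nondecreasing in the weight, and any impression $i$ of the page:*

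*(a) $p_i\ge p_i^0$.*

*(b) If $b_{i,a}>p_i^0$, then $a$ wins an impression of weight at least $w_{i,a}$ on this page.*

*Proof.* Give each impression $i$ a private buyer with bid $w_{i,\alpha}$, scanned before equal bids of advertisers. Algorithm 4 produces the greedy matching for this order, and $p_i$ is the bid on the edge that matches $i$.

Compare the runs with and without $a$. At every point of the scan, two statements hold:

- Each impression matched in the run without $a$ is matched in the run with $a$.
- Each buyer other than $a$ that is matched in the run with $a$ is matched in the run without $a$.

Indeed, suppose the run without $a$ takes an edge. Its buyer is then free in both runs, so afterwards its impression is matched in both. Suppose the run with $a$ takes an edge of another buyer. Its impression is then free in both runs, so afterwards the buyer is matched in both. Edges of $a$ preserve both statements. Thus $i$ is matched no later when $a$ is present, which proves (a).

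For (b), if $a$ is free when $(i,a)$ is scanned, the two runs have agreed so far. Since $b_{i,a}>p_i^0$, impression $i$ is free and $a$ wins it. Otherwise $a$ has won an impression earlier in the order, and its weight is at least $w_{i,a}$. ∎

For a level $\theta$, let $O(\theta)$ be the set of heavy impressions in $O_a$, and let $m(\theta)=|O(\theta)|\le n$. These impressions lie on distinct pages, and $\int m(\theta)\,d\theta=R_a(OPT)$.

**Lemma 5.** *Under the simple rule, $\Pi_a+\sum_{i\in O_a}p_i\ge\frac12R_a(OPT)$.*

*Proof.* With the final counts, $\Pi_a=\frac12\int\min\{N_a(\theta),n\}\,d\theta$. Call $i\in O_a$ *served* if $a$ wins weight at least $w_{i,a}$ on the page of $i$. If $i$ is not served, Lemma 4 gives

$$p_i\ge b_{i,a}\ge\frac12\int_0^{w_{i,a}}\mathbf 1[N_a(\theta)<n]\,d\theta.$$

A level with $N_a(\theta)\ge n$ contributes $n/2\ge m(\theta)/2$ through $\Pi_a$. At any other level, each $i\in O(\theta)$ contributes $1/2$: through $\Pi_a$ if it is served, and through $p_i$ if not. ∎

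We turn to the rank rule. Put $G_l=g_l-g_0$. Then

$$G_l=\frac1n\sum_{s<l}g_s,\qquad1-g_l=c_a-G_l,\qquad G_n=c_a.$$

Fix a level. The load never decreases, and it equals $n$ exactly when $a$ has won at least $n$ heavy impressions. The *mark* of a heavy win is the maximum of its rank and the load before it. At this level the win adds $1-g_{\text{mark}}$ to the price. This amount is zero after the first $n$ heavy wins, since $g_n=1$. By (1) we have $\Pi_a=\int\Pi(\theta)\,d\theta$, where $\Pi(\theta)$ is the sum of $g_{\text{mark}}$ over the first $\min\{N_a(\theta),n\}$ heavy wins.

**Lemma 6.** *If $\Lambda$ is the final load at level $\theta$, then*

$$\Pi(\theta)\ge nG_\Lambda+\sum_{\text{heavy wins of rank }s\ge\Lambda}g_s.$$

*Proof.* For every $l\le n$, at most $l$ wins have a mark below $l$. Indeed, such wins have rank below $l$, so after $l$ of them the load is at least $l$. Consequently, the values $g_{\text{mark}}$ of any $\Lambda$ wins sum to at least $g_0+\dots+g_{\Lambda-1}=nG_\Lambda$.

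If $\Lambda=n$, apply this to the first $n$ wins. The sum in the claim is then empty. If $\Lambda<n$, all heavy wins count towards $\Pi(\theta)$. At least $\Lambda$ of them have rank below $\Lambda$, and each win of rank $s\ge\Lambda$ contributes at least $g_s$. ∎

For $i\in O_a$, let $s_i$ be the rank of $a$ on the page of $i$, and let $\ell_i(\theta)$ be the load at the start of that page. Let $k_i\in\{0,\dots,n\}$ be the number of ranks $s$ for which $b_a(w_{i,a},s)>p_i^0$.

The number $k_i$ is determined by the earlier pages and the other advertisers' ranks on this page. Given this information, $s_i$ is uniform. Bids are nonincreasing in the rank and $b_a(w,n)=0$. So Lemma 4 shows that $a$ wins weight at least $w_{i,a}$ whenever $s_i<k_i$, and that $p_i\ge b_a(w_{i,a},k_i)$ always holds. It follows that

$$\Pi_a+\sum_{i\in O_a}p_i\ge\int_0^\infty T(\theta)\,d\theta,\qquad T(\theta)=\Pi(\theta)+\sum_{i\in O(\theta)}\big(c_a-G_{\max\{k_i,\ell_i(\theta)\}}\big). \tag{7}$$

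**Lemma 7.** *For every level, $\mathbb E\,T(\theta)\ge m(\theta)\big(c_a-\sqrt{\ln(n+1)/(2n)}\big)$.*

*Proof.* We drop $\theta$ and prove two bounds. The first is useful for low loads and the second for high loads.

*Low loads.* Condition on the information that determines $k_i$ and $\ell_i$. If $\ell_i<n$, the page of $i$ adds at least $\frac1n\sum_{s<k_i}g_s=G_{k_i}$ to $\Pi$ in expectation. Together with the term of $i$ in (7), this is at least $c_a-G_{\ell_i}$. If $\ell_i=n$, the same bound holds because $c_a-G_n=0$. No page decreases $\Pi$, and $\ell_i\le\Lambda$. Hence

$$\mathbb ET\ge mc_a-m\,\mathbb EG_\Lambda. \tag{8}$$

*High loads.* For $0\le l\le n$ let

$$D(l)=\sum_{i\in O}\Big(g_{s_i}\mathbf 1\big[s_i<\min\{k_i,l\}\big]-G_{\min\{k_i,l\}}\Big).$$

By Lemma 6,

$$\begin{aligned}\Pi&\ge nG_\Lambda+\sum_{i\in O}g_{s_i}\mathbf 1[\Lambda\le s_i<k_i]\\&=nG_\Lambda+D(n)-D(\Lambda)+\sum_{i\in O}\big(G_{k_i}-G_{\min\{k_i,\Lambda\}}\big).\end{aligned}$$

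Moreover, $G_{\max\{k_i,\ell_i\}}\le G_{\max\{k_i,\Lambda\}}=G_\Lambda+G_{k_i}-G_{\min\{k_i,\Lambda\}}$. Therefore

$$T\ge mc_a+(n-m)G_\Lambda+D(n)-D(\Lambda).$$

For fixed $l$, the $m$ terms of $D(l)$, taken in page order, are martingale differences. Each has conditional range at most 1. So $\mathbb ED(n)=0$, and Hoeffding's lemma gives $\mathbb Ee^{\tau D(l)}\le e^{\tau^2m/8}$. By Jensen's inequality,

$$\mathbb E\max_lD(l)\le\inf_{\tau>0}\Big(\frac{\ln(n+1)}\tau+\frac{\tau m}8\Big)=\sqrt{\frac{m\ln(n+1)}2}.$$

This yields

$$\mathbb ET\ge mc_a+(n-m)\,\mathbb EG_\Lambda-\sqrt{m\ln(n+1)/2}. \tag{9}$$

Multiply (8) by $1-m/n$, multiply (9) by $m/n$, and add. The terms with $\mathbb EG_\Lambda$ cancel, leaving

$$\mathbb ET\ge mc_a-\frac mn\sqrt{m\ln(n+1)/2}.$$

The claim follows from $m\le n$. ∎

Lemma 5 gives (6) for the simple rule. Integrating Lemma 7 over the levels and using (7) gives (6) for the rank rule. This proves Theorem 3. ∎

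It remains open whether one offer per impression suffices to reach $c_a$ exactly, and whether known exchange values allow the coefficient $1-1/e$ for all capacities.
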